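# Communication Complexity of Strong Bayesian Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism strongly implements a social choice function if it has an equilibrium and all of its equilibria produce the prescribed outcome. The Revelation Principle fails for this concept, so the agents may need bids other than their types. We determine how much they must be able to say in the finite setting with a common prior, quasilinear utilities, unrestricted payments, and pure Bayesian equilibria. For $n\ge2$ agents with at most $m$ types each and $m$ sufficiently large, the worst-case communication needed for a strongly implementable function is $\Theta(nm\log m)$ bits, counting messages off the equilibrium path. For fixed $n$, this is exponential in the number of bits that reveal all types. The lower bound holds for all finite interactive and randomized protocols. It uses independent uniform types, interdependent valuations, and a function that can be weakly implemented with one bit. For three agents with correlated types, we obtain an exponential separation for mixed equilibria as well. With private values and pure equilibria, the gap disappears: $2m^2+3m+2$ bids per agent suffice for every prior, and the quadratic order is optimal.

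## 1 Introduction

A mechanism designer has to choose an alternative on the basis of information that is held by selfish agents. She collects bids, selects an alternative, and makes payments. If she only asks that *some* equilibrium produce the desired choice, the task is called *weak* implementation. By the Revelation Principle, it then suffices to ask every agent for her type. With $n$ agents and at most $m$ types each, $n\lceil\log m\rceil$ bits of communication are therefore always enough.

*Strong* (or *full*) implementation asks that *every* equilibrium produce the desired choice. Mookherjee and Reichelstein [12] showed that the designer can restrict herself to *augmented revelation mechanisms*. In these, an agent may bid a type or an additional message, such as a *flag* whose purpose is to destroy an unwanted equilibrium. Thielen and Krumke [17] used this result to study the complexity of strong implementability. Their main results are that the decision problem is in PSPACE and that each payment can be chosen to have polynomial encoding length. The mechanism behind these results is built by one augmentation for each unwanted equilibrium, so it can have exponentially many bids.

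This leaves open how large a strongly implementing mechanism has to be. One might hope that a few well-chosen flags always suffice, or that a long flag can be replaced by a short randomized conversation. Either would give a substitute for the Revelation Principle that bounds the length of the messages in terms of the length of the types.

We show that no polynomial bound of this kind exists. Strong implementation never needs more than $O(nm\log m)$ bits (Theorem 1), and for all $n\ge2$ and all large $m$ there is an instance that needs $\Omega(nm\log m)$ bits (Theorem 2). The lower bound allows any finite number of rounds, private channels, secret coin flips, lotteries, and unbounded payments. Thus, already with two agents, an agent must be able to exchange exponentially more bits with the designer than it takes to state her type. A variant with three agents has a finite randomized mechanism all of whose mixed equilibria are correct, and the same lower bound applies to it (Theorem 3).

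The cause is the dependence of an agent's valuation on the types of the others. If valuations are private, every strongly implementable function is strongly implemented in pure equilibria by an augmented revelation mechanism whose bids have $2\log m+O(1)$ bits. This holds for every prior and any number of agents and alternatives, and the factor $2$ is optimal (Theorem 4).

Our lower bounds concern exact implementation in Bayesian equilibrium, without refinements such as sequential rationality. They count the longest possible exchange, including exchanges that occur only after a deviation.

The size of message spaces has been studied for Nash implementation by Reichelstein and Reiter [13] and by Segal [16], who showed that several stages can reduce communication drastically for a class of choice rules. For Bayesian implementation without payments, Dutta and Sen [5] gave an example that needs infinite mechanisms. With payments, finite mechanisms suffice [12], and we are not aware of an earlier exponential lower bound on their size. Fadel and Segal [6], Rubinstein et al. [15], and Dobzinski and Ron [4] proved exponential gaps between computing a function and implementing it truthfully. In those problems, direct revelation remains an upper bound. Roughgarden [14] derived the existence of bad equilibria in small mechanisms from the communication complexity of the underlying optimization problem. In our instance, computing the desired outcome takes one bit.

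On the positive side, Matsushima [11] showed that side payments can expose misreporting that changes the distribution of the reports. We use this idea in Section 4. Sufficient conditions for unique implementation were also given by d'Aspremont, Crémer, and Gérard-Varet [1]. Whitmeyer [19] recently obtained a unique truthful equilibrium from any strictly incentive compatible mechanism with independent private values. Theorem 4 needs neither independence nor strictness.

**Problem Definition.** We use the model of [17]. There are $n\ge2$ agents, a finite set $X$ of alternatives, and finite type sets $\Theta_i$ with product $\Theta$. The types are drawn from a rational prior $p$ with positive marginals, and $q_i(\cdot\mid\theta_i)$ denotes the conditional distribution on $\Theta_{-i}$. Agent $i$ maximizes the expected sum of her valuation $V_i(x,\theta)\in\mathbb Q$ and her payment. Valuations are *private* if each $V_i$ depends on $\theta$ only through $\theta_i$. A social choice function is a map $f:\Theta\to X$. Logarithms are to base $2$.

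**Definition 1.** A *mechanism* consists of bid sets $S_i$ with product $S$, an outcome function $g:S\to X$, and a payment scheme $S\to\mathbb Q^n$. A profile $\sigma$ of strategies $\sigma_i:\Theta_i\to S_i$ is an *equilibrium* if no type of any agent gains by changing her bid. The mechanism *strongly implements* $f$ if it has an equilibrium and $g\circ\sigma=f$ for every equilibrium $\sigma$. In this case, $f$ is *strongly implementable*. The mechanism is an *augmented revelation mechanism* if $\Theta_i\subseteq S_i$ for all $i$.

The lower bounds hold for a much larger class.

**Definition 2.** A *protocol* is a finite extensive game form with perfect recall and chance moves. Each terminal node carries an alternative and a payment for every agent. A pure strategy prescribes, for each type of an agent, an action at each of her information sets. A mixed strategy prescribes, for each type, a distribution over such choices. An *equilibrium* is a strategy profile from which no type gains by deviating, and it is pure unless stated otherwise.

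A profile *yields* $f$ if its outcome is $f(\theta)$ with probability one whenever $p(\theta)>0$. A protocol *weakly implements* $f$ if some equilibrium yields $f$. It *strongly implements* $f$ if, in addition, all equilibria do. Strong implementation *in mixed equilibria* is defined in the same way.

**Definition 3.** In a *binary protocol*, the designer repeatedly selects an agent and either sends her a bit or requests a bit from her. The designer's decisions, including the final outcome, may depend on the whole history and on secret chance moves. Each agent observes the bits on her own channel. The *cost* is the maximum total number of bits exchanged in any play.

A *sequence* of an agent is either the empty sequence $\varnothing$ or a pair $(I,a)$ of one of her information sets and an action there [10]. In a binary protocol of cost $c$, a sequence is determined by a word of at most $c$ bits, each marked as sent or received. Hence, every agent has at most $4^{c+1}$ sequences.

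## 2 Tight Bounds on Communication

We first prove the upper bound. The two lemmas below are a version of the characterization of Mookherjee and Reichelstein [12] (see also [7, 17]) that keeps track of the number of bids.

**Definition 4.** A *deception* is a profile $\alpha$ of maps $\alpha_i:\Theta_i\to\Theta_i$. It is *bad* if $f\circ\alpha\ne f$. A *flag* of agent $i$ is a pair $\varphi=(h,\bar P)$ with $h:\Theta_{-i}\to X$ and $\bar P:\Theta_{-i}\to\mathbb Q$. Its utility for type $\theta_i$ under $\alpha$ is
$$W_i(\varphi,\alpha\mid\theta_i):=\sum_{\theta_{-i}}q_i(\theta_{-i}\mid\theta_i)\Big(V_i\big(h(\alpha_{-i}(\theta_{-i})),\theta\big)+\bar P(\alpha_{-i}(\theta_{-i}))\Big).$$
Given payments $P:\Theta\to\mathbb Q^n$, we identify the report $\theta_i$ with the flag $[\theta_i]:=(f(\theta_i,\cdot),P_i(\theta_i,\cdot))$. A flag $\varphi$

1. is *admissible* if $W_i(\varphi,\mathrm{id}\mid\theta_i)\le W_i([\theta_i],\mathrm{id}\mid\theta_i)$ for all $\theta_i$,
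2. *eliminates* $\alpha$ if $W_i(\varphi,\alpha\mid\theta_i)>W_i([\alpha_i(\theta_i)],\alpha\mid\theta_i)$ for some $\theta_i$.

The payments $P$ are *incentive compatible* if all flags $[\theta_i]$ are admissible.

**Lemma 1.** *If a mechanism with bid sets $S_i$ strongly implements $f$, then there are incentive compatible payments and sets $\Phi_i$ of admissible flags with $|\Phi_i|\le|S_i|$ such that every bad deception is eliminated by one of these flags.*

*Proof.* Let $g$ and $\tilde P$ be the outcome function and the payment scheme, and let $\sigma$ be an equilibrium. Put $P:=\tilde P\circ\sigma$, and associate with each bid $s_i$ the flag $\big(g(s_i,\sigma_{-i}(\cdot)),\tilde P_i(s_i,\sigma_{-i}(\cdot))\big)$. The flag of $\sigma_i(\theta_i)$ is $[\theta_i]$, and all these flags are admissible because $\sigma$ is an equilibrium. If $\alpha$ is bad, then $\sigma\circ\alpha$ is not an equilibrium. The flag of a profitable deviation eliminates $\alpha$. ∎

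**Lemma 2.** *Let $P$ be incentive compatible, and let $\Phi_1,\dots,\Phi_n$ be finite sets of admissible flags that together eliminate every bad deception. Then $f$ is strongly implemented by an augmented revelation mechanism with $|S_i|=|\Theta_i|+2|\Phi_i|+2$ in which truthful reporting is an equilibrium. It is also strongly implemented by a deterministic binary protocol of cost at most*
$$\sum_i\lceil\log(|\Theta_i|+4)\rceil+\max_i\lceil\log(|\Phi_i|+1)\rceil .$$

*Proof.* Agent $i$ bids a type, a flag from $\Phi_i$ in one of two colors, or a *counterflag* in one of the two colors. A counterflag costs $1$ and is read as a fixed type $\theta_i^0$. If there is no flag, $f$ and $P$ are applied to the reports. If agent $i$ raises the only flag $(h,\bar P)$, then $h$ and $\bar P$ are applied to the other reports to determine the alternative and her payment. If there are several flags, a fixed alternative is chosen. Payments not yet specified are zero.

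Let $W$ strictly exceed the absolute value of every utility defined so far. Let $\delta$ be the least positive value of $p$, and put $K:=2W/\delta$. We add one rule. An agent who raises a flag pays $K$ if someone bids the counterflag of its color, and an agent who bids a counterflag receives $K$ if someone raises a flag of its color.

Truthful reporting is an equilibrium, since $P$ is incentive compatible and the flags are admissible. Now consider any equilibrium. A type whose flag meets a counterflag of the same color with positive probability has utility below $W-K\delta=-W$, so she would rather report a type. Hence, the transfers $K$ occur with probability zero, and every type has utility below $W$.

Suppose that type $\theta_i$ raises a flag. Choose $\theta_{-i}$ with $p(\theta)>0$ and an agent $j\ne i$. Type $\theta_j$ obtains more than $-W+K\delta=W$ from the matching counterflag, a contradiction. So no flag is raised. A counterflag is then strictly worse than the report $\theta_j^0$, so the equilibrium is a deception. No flag eliminates it, so it is not bad.

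In the binary protocol, every agent first submits her bid, but for a flag she submits only its color. If exactly one agent has announced a flag, she is then asked to name it. Unused code words are synonyms of used ones. The pure strategies of this protocol correspond to those of the mechanism and produce the same outcomes. ∎

**Theorem 1.** *If $f$ is strongly implementable and every agent has at most $m\ge2$ types, then $f$ is strongly implemented by a deterministic binary protocol of cost $O(nm\log m)$.*

*Proof.* There are at most $m^{nm}$ deceptions. Keep one flag from Lemma 1 for each bad deception and apply Lemma 2. ∎

Our main result says that this bound cannot be improved.

**Theorem 2.** *There are constants $\gamma>0$ and $m_0$ such that, for all $n\ge2$ and $m\ge m_0$, there is an instance with $n$ agents, at most $m$ types each, the uniform prior, and encoding length polynomial in $|\Theta|$, in which:*

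1. *$f$ is weakly implemented by a binary protocol of cost $1$.*
2. *$f$ is strongly implementable.*
3. *In every protocol that strongly implements $f$, agent 1 has at least $m^{\gamma nm}$ sequences. If the protocol is binary, its cost is at least $\gamma nm\log m$.*

The instance is built on an expander. By a result of Bollobás [2], for every sufficiently large even $k$ there is a cubic graph $G$ on $T:=\{1,\dots,k\}$ in which at least $|U|/6$ edges leave each set $U$ of at most $k/2$ vertices. Fix such a graph with $k\ge3200$. An *arc* is an ordered pair of adjacent vertices, and $B(s)$ consists of the vertex $s$ and its three neighbors.

Agents $2,\dots,n$ have type set $T$ and valuation zero. Let $Z:=T^{n-1}$ be the set of their type profiles $t=(t_2,\dots,t_n)$, and put
$$N:=|Z|,\qquad M:=N^{10},\qquad b(t):=t_2\bmod 2,\qquad \hat s:=(s,\dots,s)\in Z\quad(s\in T).$$
We number the profiles, so that an element of $Z$ is also an integer in $\{1,\dots,N\}$. The alternatives and the social choice function are
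$$X:=\{x_0,x_1\}\cup A,\qquad A:=\{(s,\lambda): s\in T,\ \lambda:B(s)\to Z\},\qquad f(\theta_1,t):=x_{b(t)}.$$
Thus, an alternative in $A$ is a labeling of the neighborhood of one vertex. For an arc $e=(u,v)$ and $d\in\{0,1,2\}$, define $c_{e,d}:X\to\mathbb Z$ by
$$c_{e,d}(v,\lambda):=\lambda(u)^d,\qquad c_{e,d}(u,\lambda):=-\lambda(u)^d,$$
and by zero on all other alternatives. Agent 1 has the following $18k+2$ types. All valuations not listed are zero.

- The *edge type* $(e,d,\pm)$ values $x$ at $\pm Mc_{e,d}(x)$, whatever $t$ is.
- The *auditor* values $(s,\lambda)$ at $M$ if $t\ne\hat s$. She also values $x_{1-b(t)}$ at $M$.
- The *informer* values $(s,\lambda)$ at $1$ if $\lambda(s)=t$ and at $-M$ otherwise.

The prior is uniform. We call this instance $\mathcal I(n,k)$.

The idea is that only the informer can be induced to object when the other agents permute their types and thereby reverse the outcome. Her objection must not attract the other types of agent 1 under truthful play. The auditor forces the labeling around $s$ to be used essentially only at the report $\hat s$, and the edge types force neighboring labelings to agree.

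**Proposition 1.** *In $\mathcal I(n,k)$, the function $f$ is weakly implemented at cost $1$, and it is strongly implementable.*

*Proof.* For weak implementation, ask agent 2 for $b(t)$.

For strong implementation, we apply Lemma 2 with $P=0$. These payments are incentive compatible, and truthful reporting gives every type utility zero. A bad deception $\alpha$ satisfies $\alpha_{-1}\ne\mathrm{id}$.

If $\alpha_{-1}:Z\to Z$ misses a profile $t^\circ$, give agent 1 the flag with $h(t)=x_{b(t)}$ that pays $1-N$ at $t^\circ$ and $1$ elsewhere. Its expected payment is $0$ under truthful reporting and $1$ under $\alpha$. So it is admissible and eliminates $\alpha$.

Otherwise, let $\pi:=\alpha_{-1}^{-1}$, and let $\lambda_s$ be the restriction of $u\mapsto\pi(\hat u)$ to $B(s)$. Consider the flag without payments that has $h(\hat s)=(s,\lambda_s)$ for $s\in T$ and $h(t)=x_{b(t)}$ for all other $t$. Under truthful reporting, it gives the auditor utility zero. The same holds for each edge type, because her two nonzero terms cancel. Since $\pi$ acts coordinatewise and is not the identity, it moves some $\hat s$. So the informer obtains at most $(k-1-M)/N<0$, and the flag is admissible.

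Under $\alpha$, the report $\hat s$ comes from the profile $\pi(\hat s)=\lambda_s(s)$. The informer then obtains $k/N>0$ from the flag and zero from reporting a type, so the flag eliminates $\alpha$. ∎

Let $\Pi$ be the set of tuples $\pi=(\pi_2,\dots,\pi_n)$ of permutations of $T$ in which $\pi_2$ changes the parity of every element. For a strategy profile $\sigma$ of a protocol, let $\sigma^\pi$ be the profile in which agent 1 follows $\sigma_1$ and, for $j\ge2$, type $\pi_j(t_j)$ of agent $j$ plays $\sigma_j(t_j)$. If $\sigma$ yields $f$, then $\sigma^\pi$ always produces the wrong alternative. Theorem 2 will follow from the next proposition.

**Proposition 2.** *Consider a protocol for $\mathcal I(n,k)$ in which agent 1 has $L$ sequences. Let $\sigma$ be a pure or mixed profile that yields $f$ and from which no type of agent 1 gains by deviating. For $\pi\in\Pi$, no type of agent 1 other than the informer gains by deviating from $\sigma^\pi$, and the informer gains at most $1$. The fraction of $\pi\in\Pi$ for which she can gain at all is at most*
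$$L^2\,(3200/k)^{(n-1)k/72}.$$

We need one lemma on the graph and one on extensive games.

**Lemma 3.** *Deleting fewer than $k/72$ vertices from $G$ leaves a connected component with more than $2k/3$ vertices.*

*Proof.* Otherwise, some union $U$ of components satisfies $k/4\le|U|\le2k/3$. Indeed, take the largest component if it has at least $k/4$ vertices, and else add components until this size is reached. Both $U$ and its complement have at least $k/4$ vertices, so at least $k/24$ edges leave $U$. They all end in deleted vertices, so at least $k/72$ vertices were deleted. ∎

By perfect recall, every information set $I$ of agent 1 *follows* a unique sequence, namely her last move before $I$, or $\varnothing$ if there is none. A choice of one action at each information set determines a *plan*. This is the smallest set of sequences that contains $\varnothing$ and contains $(I,a)$ whenever $I$ follows one of its members and $a$ is chosen at $I$. A terminal node is compatible with agent 1's choices exactly if her last sequence before that node lies in the plan.

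**Lemma 4.** *There is an acyclic directed graph on the sequences of agent 1 such that the plans are exactly the vertex sets of the paths from $\varnothing$ to a sink.*

*Proof.* We list a plan in depth-first order, starting with $\varnothing$ and using a stack. Whenever a sequence is listed, we push the information sets that follow it in a fixed order. If the stack is then nonempty, we pop its top element $I$, choose an action $a$, and list $(I,a)$. The runs of this procedure list exactly the plans, without repeating a sequence.

The stack after listing $\ell=(I,a)$ and pushing depends only on $\ell$. This follows by induction: take the corresponding stack of the sequence that $I$ follows, remove $I$ and everything above it, and push the information sets that follow $\ell$. If $I'$ is on top of the resulting stack, draw arcs from $\ell$ to all sequences $(I',a')$. The walks from $\varnothing$ are then exactly the initial parts of runs. Every sequence occurs in some run, so the graph is acyclic. ∎

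*Proof of Proposition 2.* We may assume that $L\le N^k$ when proving the bound on the fraction, since the bound exceeds $1$ otherwise.

*Step 1: Only the informer can gain.* For a sequence $\ell$, consider the terminal nodes before which $\ell$ is agent 1's last sequence. Given $t$, weight each such node by $1/N$ times the probability that chance and the other agents, playing $\sigma_j(t_j)$, make the moves leading to it. Let $y_\ell(t,x)\ge0$ be the total weight of those nodes with alternative $x$. Let $P_\ell$ be the weighted sum of agent 1's payments over all these nodes and all $t$. For a set $J$ of sequences, define $y_J$ and $P_J$ by summation, and for a type $\theta$ of agent 1 put
$$U_\theta(J):=P_J+\sum_{t,x}y_J(t,x)V_1(x,\theta,t).$$
For a plan $R$, the vector $y_R$ is a probability distribution, and $U_\theta(R)$ is the utility of $R$ against $\sigma$. The utility against $\sigma^\pi$ is given by the same formula with $V_1(x,\theta,\pi(t))$.

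Every type of agent 1 values $x_{b(t)}$ at zero, and she still obtains $x_{b(t)}$ if she imitates another type. Hence, all types have the same expected payment under $\sigma$. After adding a constant to agent 1's payments, this payment is zero. For every plan $R$, we then have
$$U_\theta(R)\le0\ \text{ for all }\theta,\qquad P_R\le0, \tag{1}$$
where the second inequality is the average of the first for the types $(e,0,+)$ and $(e,0,-)$.

Against $\sigma^\pi$, an edge type has the same utilities as against $\sigma$. The auditor obtains $M$ by following $\sigma_1$, and by (1) no plan gives her more. The informer obtains $0$ by following $\sigma_1$, and by (1) no plan gives her more than $1$.

*Step 2: A profitable plan is concentrated on one labeling.* Fix $\pi$ and a plan $R$ that gives the informer positive utility against $\sigma^\pi$. Put $z_u:=\pi(\hat u)$ for $u\in T$. Let $\eta$ be the probability under $y_R$ of an alternative in $A$, and let $\beta$ be the probability of a pair $(t,(s,\lambda))$ with $\lambda(s)\ne\pi(t)$. Then $P_R+\eta-M\beta>0$, and (1) gives
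$$\eta>0,\qquad -P_R<\eta,\qquad \beta<\eta/M .$$
By (1) for the auditor, the pairs $(t,(s,\lambda))$ with $t\ne\hat s$ have probability at most $-P_R/M<\eta/M$. So the alternatives $(s,\lambda)$ with $\lambda(s)\ne z_s$ have probability less than $2\eta/M$.

From now on, we sum over $t$ and regard each $y_J$ as a vector indexed by $X$. By (1) for the edge types,
$$|\langle c_{e,d},y_R\rangle|<\eta/M\qquad\text{for all }e\text{ and }d. \tag{2}$$
For an arc $e=(u,v)$, it follows that
$$\begin{aligned}\sum_\lambda y_R(v,\lambda)(\lambda(u)-z_u)^2&=\sum_\lambda y_R(u,\lambda)(\lambda(u)-z_u)^2+\langle c_{e,2}-2z_uc_{e,1}+z_u^2c_{e,0},\,y_R\rangle\\&\le\big(2N^2+(N+1)^2\big)\eta/M\ \le\ 6N^2\eta/M.\end{aligned}$$
Call $(s,\lambda)$ *correct* if $\lambda(u)=z_u$ for all $u\in B(s)$, and *incorrect* otherwise. Let $\mu_J(s)$ be the weight in $y_J$ of the unique correct alternative at $s$, and let $\omega_J$ be the total weight of the incorrect alternatives. Labels are integers and there are $3k$ arcs, so
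$$\omega_R\le(2+18kN^2)\,\eta/M\le20kN^2\eta/M .$$
Put $E:=29kN^3\eta/M$. By (2) with $d=0$, the totals $\sum_\lambda y_R(s,\lambda)$ at adjacent vertices differ by less than $\eta/M$. They add up to $\eta$, and $G$ is connected. Therefore,
$$\mu_R(s)\ge\eta/k-k\eta/M-\omega_R\ge\eta/k-E\qquad\text{for all }s\in T. \tag{3}$$

*Step 3: Every pair of sequences proposes a few labels.* For sequences $\ell,\ell'$ joined by a path in the graph of Lemma 4, let $F_\theta(\ell,\ell')$ be the maximum of $U_\theta$ over the paths from $\ell$ to $\ell'$, endpoints included. For each arc $e=(u,v)$ of $G$, put
$$g_d:=\frac{F_{(e,d,+)}(\ell,\ell')-F_{(e,d,-)}(\ell,\ell')}{2M}\qquad(d=0,1).$$
The pair $(\ell,\ell')$ *proposes* for $u$ an integer $z\in\{1,\dots,N\}$ that minimizes $|g_1-zg_0|$. If $\ell=\ell'$, it also proposes for each vertex $u$ the label $\lambda(u)$ of a labeling $\lambda$ that maximizes $y_\ell(u,\lambda)$. Ties are broken by a fixed rule.

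Thus, each pair proposes at most four labels for each vertex, and the proposals depend on neither $\pi$ nor $R$. We say that the pair *hits* $u$ if it proposes $z_u$ for $u$.

Regard $R$ as a path. For a subpath $J$ from $\ell$ to $\ell'$, put
$$\rho_\theta(J):=F_\theta(\ell,\ell')-U_\theta(J)\ge0,\qquad \operatorname{err}(J):=N\omega_J+\frac1{2M}\sum_{\theta\text{ edge type}}\rho_\theta(J).$$
Let $\mathcal J$ be a partition of the vertices of $R$ into subpaths. Replacing each member by a best path for type $\theta$ with the same endpoints gives another plan. By (1), this implies $\sum_{J\in\mathcal J}\rho_\theta(J)\le-U_\theta(R)$. The sum of the right-hand side over the $18k$ edge types is $-18kP_R<18k\eta$. Hence,
$$\sum_{J\in\mathcal J}\operatorname{err}(J)\le N\omega_R+9k\eta/M\le E. \tag{4}$$

Now let $J$ be a subpath whose endpoints do not hit $u$. For an arc $e=(u,v)$, put $\Delta:=\mu_J(v)-\mu_J(u)$. We have
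$$g_d=\langle c_{e,d},y_J\rangle+\frac{\rho_{(e,d,+)}(J)-\rho_{(e,d,-)}(J)}{2M}.$$
For $d=0,1$, the correct alternatives contribute $z_u^d\Delta$ to the inner product, and the incorrect ones contribute at most $N\omega_J$ in absolute value. So $|g_d-z_u^d\Delta|\le\operatorname{err}(J)$, and therefore $|g_1-z_ug_0|\le(N+1)\operatorname{err}(J)$. The proposed integer $z\ne z_u$ satisfies the same inequality. This gives $|g_0|\le2(N+1)\operatorname{err}(J)$, and so
$$|\mu_J(v)-\mu_J(u)|\le3N\operatorname{err}(J). \tag{5}$$
If $J$ consists of a single sequence, then a heaviest alternative at $u$ is incorrect, so in addition
$$\mu_J(u)\le\omega_J\le\operatorname{err}(J). \tag{6}$$

*Step 4: Some pair hits at least $k/72$ vertices.* Suppose not. For each subpath $J$ of $R$, Lemma 3 gives a connected set $C_J$ of more than $2k/3$ vertices that are not hit by the endpoints of $J$. Put $a_J:=\min_{s\in C_J}\mu_J(s)$. By (5),
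$$a_J\le\mu_J(s)\le a_J+3kN\operatorname{err}(J)\qquad\text{for all }s\in C_J.$$
If $J$ is split into two subpaths $J'$ and $J''$, then $C_J$, $C_{J'}$, and $C_{J''}$ have a common vertex $s$. Since $\mu_J(s)=\mu_{J'}(s)+\mu_{J''}(s)$, we obtain
$$a_J\le a_{J'}+a_{J''}+3kN\big(\operatorname{err}(J')+\operatorname{err}(J'')\big). \tag{7}$$

Start with the partition $\{R\}$. In each round, split every member with more than one vertex as evenly as possible. After at most $\lceil\log L\rceil\le kN$ rounds, only single sequences remain. By (4) and (7), the sum of the $a_J$ over the partition decreases by at most $3kNE$ per round. By (4) and (6), it ends at a value of at most $E$. Together with (3), this gives
$$\eta/k-E\le a_R\le(3k^2N^2+1)E .$$
Hence, $\eta/k\le5k^2N^2E=145k^3N^5\eta/M$, so $M\le145k^4N^5\le145N^9$. This contradicts $M=N^{10}$ and $N\ge3200$.

*Step 5: Counting.* Let $r:=\lceil k/72\rceil$, and choose $\pi\in\Pi$ uniformly at random. The label $z_u$ is the tuple $(\pi_2(u),\dots,\pi_n(u))$. If the values of $\pi_j$ at $r$ vertices are revealed one by one, each is uniform on at least $k/2-r\ge k/4$ possibilities. So $r$ given vertices have $r$ given labels with probability at most $(4/k)^{r(n-1)}$. A fixed pair therefore hits at least $r$ vertices with probability at most
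$$\binom kr4^r\Big(\frac4k\Big)^{r(n-1)}\le800^r\Big(\frac4k\Big)^{r(n-1)}\le\Big(\frac{3200}k\Big)^{(n-1)k/72}.$$
There are at most $L^2$ pairs, so the claim follows from Step 4. ∎

*Proof of Theorem 2.* Take $\mathcal I(n,k)$ with $k:=2\lfloor(m-2)/36\rfloor$, so that $18k+2\le m$. There are $kN^4+2$ alternatives, and all valuations are integers of absolute value at most $N^{12}$. So the encoding length is polynomial in $|\Theta|$. Statements 1 and 2 are Proposition 1.

Let $\sigma$ be an equilibrium of a protocol that strongly implements $f$, and let $\pi\in\Pi$. An agent $j\ge2$ cares only about her payment. Since types are independent and uniform, each of her types faces the same distribution of the others' behavior, both under $\sigma$ and under $\sigma^\pi$. Every $\sigma_j(t_j)$ is a best response to this distribution, so she cannot gain by deviating from $\sigma^\pi$.

The profile $\sigma^\pi$ does not yield $f$, so it is not an equilibrium. Hence, some type of agent 1 can gain for every $\pi\in\Pi$, and Proposition 2 gives
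$$L\ge(k/3200)^{(n-1)k/144}.$$
For a binary protocol of cost $c$, we also have $L\le4^{c+1}$. Statement 3 follows. ∎

One could try to avoid the bound by showing agent 1 a long random string, for instance a randomly drawn flag, and not counting it as communication. This helps only if the designer relies on exponentially small incentives.

**Corollary 1.** *Suppose that a protocol for $\mathcal I(n,k)$ starts with a chance move that agent 1 observes free of charge and continues as a binary protocol of cost at most $c$. Suppose that some equilibrium yields $f$, and that in every pure profile that does not yield $f$ some type can gain at least $\varepsilon>0$. Then*
$$c\ge\frac{(n-1)k}{288}\log\frac k{3200}-\frac14\log\frac1\varepsilon-1 .$$

*Proof.* Let $\sigma$ be the equilibrium. Agent 1 acts optimally after each outcome $\xi$ of the chance move, so Proposition 2 applies to each continuation with $L\le4^{c+1}$. As in the preceding proof, only the informer can gain against $\sigma^\pi$. She gains at least $\varepsilon$ for every $\pi$, and at most $1$ after each $\xi$. Averaging over $\pi$ and $\xi$ gives $\varepsilon\le4^{2(c+1)}(3200/k)^{(n-1)k/72}$. ∎

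## 3 The Mixed-Strategy Scenario

The counterflags of Lemma 2 exclude only pure equilibria. We now show that the separation also occurs for a function whose mixed equilibria can all be made correct by a finite protocol.

**Theorem 3.** *For all sufficiently large $m$, there is an instance with three agents and at most $m$ types each, in which two agents have perfectly correlated types, such that:*

1. *$f$ is weakly implemented by a binary protocol of cost $2$.*
2. *A randomized binary protocol of cost $O(m\log m)$ strongly implements $f$ both in pure and in mixed equilibria.*
3. *Every binary protocol that strongly implements $f$ in pure or in mixed equilibria has cost $\Omega(m\log m)$.*

*Proof.* Start from $\mathcal I(2,k)$ with $k$ as in the proof of Theorem 2. Add a third agent whose type always equals the type $t$ of agent 2. For each $t\in T$, add an alternative $o_t$ that agent 1 values at zero. An agent $j\in\{2,3\}$ of type $t$ now values $o_t$ and $x_{1-b(t)}$ at $1$ and all other alternatives at $0$.

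For statement 1, ask agents 2 and 3 for $b(t)$, follow agent 2, and charge both of them $2$ if they disagree.

For statement 2, we use the $k+k!-1$ flags from the proof of Proposition 1. Under truthful reporting, each gives every type of agent 1 utility at most $0$. Under any map $\alpha:T\to T$ other than the identity, one of them gives the informer utility $1$, because $N=k$.

Agent 1 either passes or pays $1/4$ to name a flag $(h,\bar P)$. Simultaneously, each agent $j\in\{2,3\}$ bids a pair $(r_j,a_j)\in T^2$. She receives $2$ if $r_j=a_{j'}$, where $j'$ is the other of these two agents. If agent 1 passes and $r_2=r_3$, the outcome is $x_{b(r_2)}$. Otherwise there is an *alarm*, and one of the following is chosen uniformly at random:

- the alternative $o_{a_2}$,
- the alternative $o_{a_3}$,
- the alternative $x_{b(r_2)}$ if agent 1 has passed, and otherwise $h(r_2)$ with the payment $\bar P(r_2)$ to agent 1.

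The cost is $O(k\log k)$. Passing and bidding $(t,t)$ is a pure equilibrium.

Consider any mixed equilibrium and fix $t$. The entry $a_j$ affects the utility of agent $j$ only through $o_{a_j}$. Hence, if every bid that she uses leads to an alarm with positive probability, then $a_j=t$ surely. In that case $r_{j'}=t$ surely, because the payment $2$ outweighs any change in valuation.

If $r_{j'}$ were not deterministic, this observation would apply and give a contradiction. So both reports are deterministic. If they differed, the observation would give $r_2=r_3=t$, again a contradiction. Thus, $r_2=r_3=\alpha(t)$ for some map $\alpha$.

If agent 1 names a flag with positive probability, then an alarm has positive probability for every $t$ and all bids, so $\alpha=\mathrm{id}$. But then each flag gives her at most $-1/4$, while passing gives $0$. So she always passes. If $\alpha\ne\mathrm{id}$, the informer gains $1/3-1/4>0$ from a suitable flag. Hence, $\alpha=\mathrm{id}$, and the equilibrium yields $f$.

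For statement 3, let $\sigma$ be an equilibrium of the protocol. In $\sigma^\pi$, let both agents 2 and 3 of type $\pi(t)$ play as type $t$ does in $\sigma$. The proof of Proposition 2 applies unchanged. It uses only agent 1's valuations and the fact that the others' behavior is specified for each $t$, and the alternatives $o_t$ contribute nothing to her valuation.

It remains to see that an agent $j\in\{2,3\}$ cannot gain against $\sigma^\pi$. Under $\sigma$, type $t$ obtains her least possible valuation $0$. Since $\sigma$ is an equilibrium, no deviation raises her expected payment. Under $\sigma^\pi$, type $\pi(t)$ faces the same behavior, receives the same payment, and obtains her greatest possible valuation $1$. So she has no profitable deviation, and the bound follows as in Theorem 2. ∎

## 4 The Private-Values Scenario

We return to the mechanisms of Definition 1 and assume that valuations are private. In this case, a bid never has to be much longer than two of the agent's own types.

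**Theorem 4.** *If valuations are private and $f$ is strongly implementable, then $f$ is strongly implemented by an augmented revelation mechanism in which truthful reporting is an equilibrium and*
$$|S_i|\le2|\Theta_i|^2+3|\Theta_i|+2\qquad\text{for all }i.$$
*If every agent has at most $m$ types, $f$ is also strongly implemented by a deterministic binary protocol of cost at most $(n+2)\log m+O(n)$.*

*Conversely, for every $m\ge2$, there is a strongly implementable instance with two agents, $m$ types each, and private valuations in which every strongly implementing mechanism has $|S_1|\ge\binom m2$.*

Let $q_i^\alpha(\cdot\mid\theta_i)$ be the distribution of $\alpha_{-i}(\theta_{-i})$ given $\theta_i$. Following Matsushima [11], we call a deception $\alpha$ *consistent* if $q_i^\alpha(\cdot\mid\theta_i)=q_i(\cdot\mid\alpha_i(\theta_i))$ for all $i$ and $\theta_i$.

We say that a flag $(h,\bar P)$ of agent $i$ *serves* the pair $(\theta_i,\theta_i')$ if
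$$\sum_{s\in\Theta_{-i}}q_i(s\mid\theta_i')\Big(V_i(h(s),\theta_i)+\bar P(s)-V_i(f(\theta_i',s),\theta_i)-P_i(\theta_i',s)\Big)>0 .$$
With private valuations, a flag eliminates a consistent deception $\alpha$ exactly if it serves some pair $(\theta_i,\alpha_i(\theta_i))$. An admissible flag serves no pair of equal types.

**Proposition 3.** *Let valuations be private, and let $P$ be incentive compatible. Suppose that every bad consistent deception is eliminated by an admissible flag. Then the hypotheses of Lemma 2 hold for some payments $P'$ and sets $\Phi_i$ with $|\Phi_i|\le|\Theta_i|^2+|\Theta_i|$.*

*Proof.* We use the quadratic scoring rule [3]. For $r\in\mathbb Q^{\Theta_{-i}}$, put $Q_r(s):=2r(s)-\|r\|^2$. If $s$ has distribution $q$, the expectation of $Q_r(s)$ is
$$\|q\|^2-\|q-r\|^2. \tag{8}$$
Define $P_i'(\theta_i,s):=P_i(\theta_i,s)+Q_{q_i(\cdot\mid\theta_i)}(s)$, and write $\varphi+Q_r$ for the flag $\varphi$ with $Q_r$ added to its payment. By (8), if $\varphi$ is admissible for $P$, then $\varphi+Q_r$ is admissible for $P'$ for every $r$. In particular, $P'$ is incentive compatible.

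For each pair $(\theta_i,\theta_i')$ that is served by a flag admissible for $P$, choose one such flag $\varphi$ and put $\varphi+Q_{q_i(\cdot\mid\theta_i')}$ into $\Phi_i$. The same term has been added to the report $\theta_i'$, so the new flag serves the pair with respect to $P'$. This gives at most $|\Theta_i|(|\Theta_i|-1)$ flags for agent $i$, and together these flags eliminate all bad consistent deceptions.

There are only finitely many nonzero vectors of the form $\Delta=q_i^\alpha(\cdot\mid\theta_i)-q_i(\cdot\mid\alpha_i(\theta_i))$. Choose a rational vector $w$ that is orthogonal to none of them, and scale it down until $2|\langle w,\Delta\rangle|>\|w\|^2$ for all of them. For each $\theta_i'$, add to $\Phi_i$ the two flags
$$\big(f(\theta_i',\cdot),\,P_i(\theta_i',\cdot)\big)+Q_{q_i(\cdot\mid\theta_i')\pm w},$$
which are admissible for $P'$. If $\alpha$ is not consistent, then $\Delta\ne0$ for some $i$ and $\theta_i$. By (8), this type gains $\pm2\langle w,\Delta\rangle-\|w\|^2$ by replacing her report $\theta_i'=\alpha_i(\theta_i)$ with one of these two flags. One of the two gains is positive, so $\alpha$ is eliminated. ∎

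*Proof of Theorem 4.* The upper bounds follow from Lemma 1, Proposition 3, and Lemma 2.

For the lower bound, let $\Theta_1=\Theta_2=\{1,\dots,m\}$. Let $p(a,s)$ be proportional to $2$ if $a=s$ and to $1$ otherwise. There is an alternative $x_a$ for each type $a$ and an alternative $x_{ab}$ for each ordered pair $a\ne b$. Put $f(a,s):=x_a$ and
$$V_1(x_a,a):=-19,\qquad V_1(x_{ab},a):=10,\qquad V_1(x_{ab},b):=-10 .$$
All other valuations, including those of agent 2, are zero.

To see that $f$ is strongly implementable, let $P_2:=0$ and $P_1(a,\cdot):=KQ_{q_1(\cdot\mid a)}$. The flag that always chooses $x_{ab}$ and pays $P_1(b,\cdot)-9$ serves $(a,b)$ and leaves type $b$ indifferent. Distinct types have distinct beliefs. So by (8), for large $K$, these flags are admissible and $P$ is incentive compatible. Every bad deception has $\alpha_1\ne\mathrm{id}$, so Proposition 3 and Lemma 2 apply.

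Now take any mechanism that strongly implements $f$, and consider the payments and flags given by Lemma 1. The deception in which both agents exchange the types $a$ and $b$ is bad and consistent. All types of agent 2 have the same valuation, so none of her admissible flags serves a pair. Hence, some flag in $\Phi_1$ serves $(a,b)$ or $(b,a)$. It remains to show that an admissible flag $(h,\bar P)$ serves at most one ordered pair.

Suppose that it serves $(a,b)$. Subtracting the admissibility inequality of type $b$ gives
$$\sum_s q_1(s\mid b)\big(V_1(h(s),a)-V_1(h(s),b)\big)>19 .$$
The difference in parentheses is $20$ at $x_{ab}$, it is $19$ at $x_b$, and it is at most $10$ elsewhere. So $x_{ab}$ has more than nine times the total probability of the alternatives outside $\{x_{ab},x_b\}$. The probabilities of individual types $s$ differ by a factor of at most $2$. Hence, $h$ takes the value $x_{ab}$ more often than any other value $x_{a'b'}$, and this determines $(a,b)$. Thus, $|S_1|\ge|\Phi_1|\ge\binom m2$. ∎

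**Acknowledgment of methods.** The proof of Proposition 2 uses the sequence form of [10]. Exchanging subcomputations is a standard device in lower bounds for monotone computation [8, 9], and imposing local consistency conditions on an expander is familiar from proof complexity [18].
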